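# State-Dependent Multiple Access Channels with Feedback: A Larger Achievable Region and Capacity Results for Private Non-Causal States

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study the two-user Multiple Access Channel (MAC) with output feedback to both transmitters, each of which knows a common state and a private state non-causally. For every discrete memoryless channel we give an achievable region that contains the region of Hajizadeh and Hodtani, and whose sum rate can be larger by an arbitrary factor. It is the capacity region when the channel satisfies a Willems-type recoverability condition and a condition on what the output reveals. In particular, we obtain a single-letter capacity region, with bounded auxiliary alphabets, when only one transmitter has a state and that transmitter can recover the other input from the feedback. The receiver need not know this state. We also show how to transfer stateless feedback codes to channels with one informed transmitter. For the Gaussian MAC with feedback and interference known to one transmitter, this determines part of the capacity boundary for all parameters. It determines the whole region under an explicit condition that requires the interference and the uninformed transmitter to be strong enough.**

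## I. Introduction

Feedback can enlarge the capacity region of a memoryless MAC, as Gaarder and Wolf [1] discovered. Cover and Leung [2] gave an achievable region, and Willems [3] proved it tight when one input can be computed from the other input and the output. It is not tight in general: Ozarow [4] found the Gaussian capacity region, and larger discrete regions appear in [5], [6]. The single-user channel with a state known non-causally to the transmitter was solved by Gel'fand and Pinsker [7] and, in the Gaussian case, by Costa [8].

Wu, Vishwanath and Arapostathis [9] treated the MAC with feedback when *both* transmitters know the same state, including discrete channels of Willems type. They and Rosenzweig [10] showed that such interference does not reduce Ozarow's region. Hajizadeh and Hodtani [11] allowed private states as well, and their Theorem 1 gives an achievable region for the non-causal case. Emadi et al. [12] gave an achievable region for generalized feedback.

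The closest capacity results with private states concern models without output feedback. Bross and Lapidoth [13] solved a MAC in which the informed encoder cribs, and Gattegno et al. [14] solved cribbing models with an informed receiver. For the Gaussian MAC with one informed transmitter, Kotagiri and Laneman [15] gave an inner bound, and Yang et al. [16] found the sum capacity and, for some parameters, the capacity region.

For the non-causal model of [11] we prove the following.

1. We enlarge the region of [11, Theorem 1] by letting the cooperative codeword depend on all three states (Theorem 1). The ratio of the sum rates is unbounded (Remark 2.1).

2. We prove a matching converse for the channels of Definition 3 (Theorem 2). With one informed transmitter that can recover the other input, the auxiliary alphabets are bounded (Corollary 1).

3. When only transmitter 1 has a state and can achieve a positive rate, we transfer feedback codes from an associated stateless MAC at a rate cost of $I(V;S)$ (Theorem 3). In the Gaussian case this gives part of the capacity boundary for all parameters, and the whole region under condition (15) (Theorem 4).

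Several ingredients are borrowed. Signalling future states to a partner appears in [17], [18], and state-dependent cooperative codewords appear in [14]. Interactive descriptions are due to Kaspi [19], and our binning analysis follows Yassaee, Aref and Gohari [20]. Recursive feedback coding, and choosing a permutation to suit a state sequence, go back to Ahlswede [21], [22]. Simulating a channel by rejection sampling is as in [23].

Section II sets up the models. Section III contains the results and their proofs.

## II. Definitions

*Definition 1:* The discrete channel $W(y|x_1,x_2,s)$ is memoryless, with finite alphabets. The state $S=(S_0,S_1,S_2)$ is i.i.d. in time and has independent components of full support. The messages $M_1,M_2$ are uniform and independent of each other and of the states. Transmitter $k$ sends
$$X_{k,i}=x_{k,i}(M_k,S_0^n,S_k^n,Y^{i-1}),$$
and the receiver decodes from $Y^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

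The set $\mathcal C$ is convex. Private randomness, or randomness shared by all three terminals, does not enlarge it, since a good realization can be fixed. Logarithms are binary, and $\bar k=3-k$.

*Definition 2:* In a code *with announcements*, a transmitter may, at prescribed moments, pass a string of prescribed length noiselessly to both other terminals. The string may depend on all that it knows. The number of announcements does not grow with $n$. The announcement rates are $(c_1,c_2)$ if transmitter $k$ announces $nc_k+o(n)$ bits in total.

Announcements are only a proof device. Lemma 1 removes them.

*Definition 3:* The channel is *recoverable* if there is a function $T=t(X_2,S_0,S_2)$ such that, whatever the inputs:

- (A) $W$ depends on $(x_2,s_2)$ only through $t$, and $T$ is a function of $(Y,X_1,S_0,S_1)$;
- (B) $S_0$ is a function of $Y$, and so is at least one of $S_1,S_2,T$.

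A constant counts as a function of $Y$. If $T$ is a function of $Y$, both private states may be hidden from the receiver.

*Definition 4:* The Gaussian channel is $Y=X_1+X_2+S+Z$, with independent i.i.d. $S\sim\mathcal N(0,Q)$ and $Z\sim\mathcal N(0,N)$. Only transmitter 1 knows $S^n$, and both transmitters have feedback. Every transmission satisfies $\sum_iX_{k,i}^2\le nP_k$. The parameters $P_1,P_2,Q,N$ are positive.

## III. Main Results

Let $\mathcal P$ consist of the distributions on finite alphabets of the form
$$p(s_0)p(s_1)p(s_2)\,p(u|s)\,p(v_1,x_1|u,s_0,s_1)\,p(v_2,x_2|u,s_0,s_2)\,W(y|x_1,x_2,s),\tag{1}$$
where $U=(A_0,\dots,A_L)$ for some $L\ge0$ and
$$p(u|s)=p(a_0|s_0)\prod_{l=1}^Lp(a_l|a_0,\dots,a_{l-1},s_0,s_{k(l)}),\qquad k(l)\in\{1,2\}.\tag{2}$$
Thus $U$ is a conversation in which transmitter $k(l)$ speaks in round $l$. Let $\mathcal R(p)$ be the set of nonnegative pairs with
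$$\begin{aligned}
R_1&\le I(V_1;Y|UX_2S_0S_2)-I(UV_1;S_1|S_0),\\
R_2&\le I(V_2;Y|UX_1S_0S_1)-I(UV_2;S_2|S_0),\\
R_1+R_2&\le I(UV_1V_2;Y)-I(UV_1V_2;S).
\end{aligned}\tag{3}$$
Let $\mathcal R^*$ be the closed convex hull of $\bigcup_{p\in\mathcal P}\mathcal R(p)$.

By (1) and (2), $S_1$ and $S_2$ are independent given $(S_0,A_0,\dots,A_l)$ for each $l$, and
$$(V_1,X_1,S_1)\text{ and }(V_2,X_2,S_2)\text{ are independent given }(U,S_0).\tag{4}$$

***Theorem 1:*** For every channel of Definition 1, $\mathcal R^*\subseteq\mathcal C$.

***Remark 1.1:*** The region of [11, Theorem 1] takes $U$ independent of $S$, and $X_k$ a function of $(U,V_k,S_0,S_k)$. Its constraints include
$$\begin{aligned}R_k&\le I(V_k;Y|UV_{\bar k}S_0S_{\bar k})-I(V_k;S_0S_k|U),\\ R_1+R_2&\le I(V_1V_2;Y)-I(V_1;S_0S_1|U)-I(V_2;S_0S_2|U).\end{aligned}$$
For such distributions, (4) allows $V_{\bar k}$ to be replaced by $X_{\bar k}$ in the first line. Moreover, $I(UV_k;S_k|S_0)\le I(V_k;S_0S_k|U)$ and $I(UV_1V_2;S)\le\sum_kI(V_k;S_0S_k|U)$. Hence that region lies in $\mathcal R^*$.

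We first show that, with feedback, an announcement costs its sender only its length.

***Lemma 1:*** In the discrete or the Gaussian model, let $R_1,R_2\ge0$. Suppose that for every $\delta>0$ some message rates $(a_1,a_2)$ are achievable with announcement rates $(c_1,c_2)$, where $a_k-c_k\ge R_k-\delta$. Suppose also that some $r\in\mathcal C$ has $r_k>0$ for each transmitter $k$ that announces. Then $(R_1,R_2)\in\mathcal C$.

***Proof:*** Fix a scheme and put $d=a-c$. Call a pair *admissible* if its coordinates for the announcing transmitters are positive. Take an admissible $r'\in\mathcal C$, and put $\tau=\sum c_k/r'_k$, summed over those transmitters.

Replace each announcement of $\ell$ bits by transmitter $k$ with a run of an ordinary code, of rates approaching $r'$, on $\ell/r'_k+o(n)$ additional slots. The other transmitter uses the run for fresh message bits. Both transmitters see the outputs, so all three terminals can decode the announcement. Shared uniform offsets make the messages of each run uniform and independent of its states. Each of the finitely many runs therefore has vanishing error probability.

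The new code has length $n(1+\tau)+o(n)$, and transmitter $k$ delivers $n(a_k+\tau r'_k-c_k)+o(n)$ message bits. Hence
$$\frac{d+\tau r'}{1+\tau}\in\mathcal C.\tag{5}$$

Put $r(\theta)=(1-\theta)r+\theta d$ and fix $\theta_0<1$. For small $\delta$, the pair $r(\theta)$ is admissible for all $\theta\in[0,\theta_0]$. Since $\mathcal C$ is closed, there is a largest $\theta\in[0,1]$ with $r(\theta)\in\mathcal C$. By (5), it is at least $\theta_0$. Thus $r(\theta_0)\in\mathcal C$, and its coordinates are at least $\theta_0(R_k-\delta)$. Let $\delta\to0$ and then $\theta_0\to1$. ∎

***Proof of Theorem 1:*** Fix $p\in\mathcal P$ and a nonzero pair $(R_1,R_2)\in\mathcal R(p)$.

Suppose first that $W$ does not depend on $x_1$. Then $I(V_1;Y|UX_2S_0S_2)\le I(V_1;S_1|US_0)$, so (3) forces $R_1=I(U;S_1|S_0)=0$. By (4), $S_1$ is independent of $(U,V_2,X_2,S_0,S_2)$. Also $I(V_1;Y|UV_2)\le I(V_1;S|UV_2)$, so
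$$R_2\le I(UV_2;Y)-I(UV_2;S_0S_2).$$
This is a Gel'fand–Pinsker rate [7] for transmitter 2 alone. The case in which $W$ does not depend on $x_2$ is symmetric.

Now let $W$ depend on both inputs. Choose letters with $W(\cdot|x_1,x_2,s)\ne W(\cdot|x_1',x_2,s)$, and let transmitter 2 send $x_2$. Transmitter 1 signals 0 by sending $x_1$. It signals 1 by sending $x_1'$ when $(S_0,S_1)=(s_0,s_1)$, and $x_1$ otherwise. The two laws of $(Y,S_0,S_2)$ differ, so transmitter 1 can reach transmitter 2 at a positive rate. The same holds in the other direction.

In $O(n)$ slots the transmitters can therefore exchange their messages and the states of $n$ later slots. In those slots they act as one Gel'fand–Pinsker encoder, whose capacity is at least $R_1+R_2>0$ by (3). So $\mathcal C$ contains a pair with both rates positive, and by Lemma 1 it suffices to build a code with announcements.

Put $e_k=I(U;S_k|S_0)$ and $a_k=\max\{R_k+e_k-4\delta,0\}$, with $\delta>0$ small enough that $a_1+a_2>0$. Then
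$$a_1+a_2\le R_1+R_2+e_1+e_2-4\delta.\tag{6}$$

***Codebook Generation:*** Call $A_0,\dots,A_L,V_1,V_2$, in this order, the *layers*. For a layer $D$, let $H_D$ be its entropy given $S$ and the earlier layers. Adjoining an independent uniform variable to each layer leaves (3) unchanged, so we may assume that $H_D>a_1+a_2+\delta$. Draw the following independent, uniformly random functions, known to all terminals:

- for each layer $D$, a function $f_D$ of $(A_0^n,D^n)$, of rate $H_D-\delta$;
- for each $l\ge1$, a function $g_l$ of $(A_0^n,A_l^n)$, of rate $I(A_l;S_{k(l)}|S_0A_0\cdots A_{l-1})+2\delta$.

By the chain rule and (2), the mutual informations for the rounds with $k(l)=k$ sum to $e_k$. Designate a part $w$, of rate $a_1+a_2$, of the value of $f_{A_0}$. Designate a part $m_k$, of rate $a_k$, of the value of $f_{V_k}$.

***Encoding:*** We use $B$ blocks of length $n$, and in each block we prescribe the values of all the $f_D$. The part $m_k$ is a fresh message of transmitter $k$, and $w$ is the message pair of the previous block. All remaining parts come from shared randomness, as do $w$ in block 1 and $(m_1,m_2)$ in block $B$.

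The layers are drawn in order. Each is drawn from its conditional law under $p^n$, given the block's states, the earlier layers and the prescribed value of $f_D$. By (1) and (2), this can be done locally:

- both transmitters draw the same $A_0^n$, using shared randomness;
- transmitter $k(l)$ draws $A_l^n$ and announces $g_l$, from which the other transmitter recovers $A_l^n$;
- transmitter $k$ draws $V_k^n$, and then draws $X_k^n$ memorylessly from $p(x_k|u,v_k,s_0,s_k)$.

***Decoding:*** After each block, transmitter $\bar k$ recovers $V_k^n$, and hence $m_k$. This step is omitted if $a_k=0$. The receiver works backward from block $B$. Knowing the block's $(m_1,m_2)$, it finds a tuple $(u^n,v_1^n,v_2^n)$ that is typical with $y^n$ and agrees with all the function values it knows. It outputs the $w$ of that tuple.

***Analysis of the error probability:*** By the union bound, it suffices to analyze one block with all other decisions correct.

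We use [20, Theorem 1]: if $(D^n,E^n)$ is i.i.d. and $f$ is a uniformly random function of rate below $H(D|E)$, then the law of $(f(D^n),E^n)$ approaches, in expected total variation, that of an independent uniform index together with $E^n$. Applied layer by layer, this shows that the law of our block approaches the law in which all sequences are i.i.d. from $p$ and the function values are computed from them. We work under the latter law. There, by Slepian–Wolf decoding, a sequence can be recovered once the rate of its known function values exceeds its conditional entropy.

The functions $f_{A_l}$ and $g_l$ have total rate $H(A_l|S_0A_0\cdots A_{l-1})+\delta$. So the listener recovers $A_l^n$.

Transmitter $\bar k$ knows a part of $f_{V_k}$ of rate $H(V_k|US_0S_k)-\delta-a_k$. By (3) and (4), when $a_k>0$,
$$H(V_k|US_0S_k)-H(V_k|UX_{\bar k}S_0S_{\bar k}Y)\ge R_k+e_k=a_k+4\delta.$$
So it recovers $V_k^n$.

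The receiver knows function values of total rate
$$H(UV_1V_2|S)-(L+3)\delta-a_1-a_2+e_1+e_2+2L\delta\ \ge\ H(UV_1V_2|Y)+\delta,$$
by (3) and (6). A tuple with a wrong $w$ has a wrong $a_0^n$, so all its function values are independent of the true ones. At most $2^{n(H(UV_1V_2|Y)+\delta/2)}$ tuples are typical with $y^n$. Hence the receiver's error probability also vanishes.

The message rates are $a_k(B-1)/B$, and the announcement rates are at most $e_k+2L\delta$. Since $B$ may be large and $\delta$ small, Lemma 1 completes the proof. ∎

***Theorem 2:*** For every recoverable channel, $\mathcal C=\mathcal R^*$, and it suffices to take $V_2=T$.

***Achievability:*** This is Theorem 1.

***Converse:*** Take a deterministic code of length $n$, and put $\hat R_k=I(M_k;Y^n)/n$. By Fano's inequality, it suffices to show that $(\hat R_1,\hat R_2)\in\mathcal R(p)$ for some $p\in\mathcal P$ with $V_2=T$. Define
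$$\tilde Y_i=(T_i,Y_i),\qquad U_i=(S_0^{i-1},S_{0,i+1}^n,\tilde Y^{i-1}),\qquad V_{k,i}=(M_k,S_{k,i+1}^n).$$

Condition on $S_0^n$. Then $T_j$ is a function of $(M_2,S_2^n,\tilde Y^{j-1})$. By (A), the law of $Y_j$ given the messages, the states, $\tilde Y^{j-1}$ and $T_j$ depends only on $(M_1,S_1^n,\tilde Y^{j-1},T_j)$. Each symbol of the sequence $T_1,Y_1,T_2,Y_2,\dots$ thus multiplies the joint law by a factor involving the private data of only one transmitter. Consequently, $(M_1,S_1^n)$ and $(M_2,S_2^n)$ are independent given $S_0^n$ and any initial segment of this sequence.

It follows that $U_i$ has the form (2) with respect to $S_i$. Here $A_0=(S_0^{i-1},S_{0,i+1}^n)$, transmitter 2 speaks the $T_j$, and transmitter 1 speaks the $Y_j$. The factorization (1) follows as well. Choose $i$ uniformly, include it in $A_0$, pad shorter conversations with constants, and drop the subscript $i$. This gives a member of $\mathcal P$.

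Let $(M,\Sigma,V)$ be any of
$$(M_1,S_1,V_1),\qquad(M_2,S_2,V_2),\qquad(M_1M_2,\,S_1S_2,\,V_1V_2).$$
Csiszár's sum identity reads
$$\sum_iI(\tilde Y_i;\Sigma_{i+1}^n|\tilde Y^{i-1}MS_0^n)=\sum_iI(\tilde Y^{i-1};\Sigma_i|\Sigma_{i+1}^nMS_0^n).$$
Since $\Sigma_i$ is independent of $(\Sigma_{i+1}^n,M,S_0^n)$, it gives
$$\tfrac1nH(\tilde Y^n|MS_0^n)=H(TY|UVS_0)+I(UV;\Sigma|S_0).\tag{7}$$
Also $H(\tilde Y^n|S_0^n)=nH(TY|US_0)$. Therefore
$$\hat R_k\le\tfrac1nI(M_k;\tilde Y^n|S_0^n)=I(V_k;TY|US_0)-I(UV_k;S_k|S_0).\tag{8}$$
By (4) and (A),
$$(V_2,X_2,S_2)\text{ is independent of }(V_1,Y)\text{ given }(U,T,S_0).\tag{9}$$

For $k=1$, (4) and (9) give $I(V_1;TY|US_0)=I(V_1;Y|UX_2S_0S_2)$. So (8) is the first bound in (3).

For $k=2$, (9) removes $Y$ from (8). Moreover, $I(V_2;T|US_0)-I(V_2;S_2|US_0)\le H(T|US_0S_2)$. Thus
$$\hat R_2\le H(T|US_0S_2)-I(U;S_2|S_0)=H(T|US_0)-I(UT;S_2|S_0).$$
By (A) and (4), $H(T|US_0)=I(T;Y|UX_1S_0S_1)$. This gives the second bound in (3), with $T$ in place of $V_2$.

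For the sum rate, we claim that $T^n$ is a function of $(M_1,M_2,Y^n)$. By (B), $Y^n$ determines $S_0^n$ and one of $T^n,S_2^n,S_1^n$. If it determines $S_2^n$, we can compute $X_2^n$ and hence $T^n$. If it determines $S_1^n$, we can compute $X_1^n$ and then use (A). This proves the claim, and (7) now gives
$$\begin{aligned}
\hat R_1+\hat R_2&\le\tfrac1n\big[H(Y^n|S_0^n)-H(\tilde Y^n|M_1M_2S_0^n)\big]\\
&\le H(Y|S_0)-H(TY|UV_1V_2S_0)-I(UV_1V_2;S_1S_2|S_0)\\
&\overset{(a)}\le I(UV_1V_2T;Y|S_0)-I(UV_1V_2T;S_1S_2|S_0)\\
&\overset{(b)}\le I(UV_1T;Y|S_0)-I(UV_1T;S_1S_2|S_0)\\
&\overset{(c)}=I(UV_1T;Y)-I(UV_1T;S).
\end{aligned}$$
Here (a) uses $H(T|UV_1V_2S_0)\ge I(T;S_1S_2|UV_1V_2S_0)$, (b) uses (9), and (c) holds because $S_0$ is a function of $Y$ and of $S$. Replacing $V_2$ by $T$ keeps the distribution in $\mathcal P$. ∎

Theorem 2 gives no bound on $L$ or on the auxiliary alphabets. In the following case we have such bounds.

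***Corollary 1:*** Let $S_0,S_2$ be constant, write $S=S_1$, and let $X_2$ be a function of $(Y,X_1,S)$. Then $\mathcal C$ is the set of nonnegative pairs satisfying
$$\begin{aligned}R_1&\le I(V;Y|UX_2)-I(UV;S),\\ R_2&\le H(X_2|U),\\ R_1+R_2&\le I(UVX_2;Y)-I(UV;S)\end{aligned}\tag{10}$$
for some $p(s)p(u,v,x_1|s)p(x_2|u)$ with $|\mathcal V|\le|\mathcal S||\mathcal X_1|+1$ and $|\mathcal U|\le|\mathcal S||\mathcal X_1||\mathcal X_2|+3$.

***Proof:*** Take $T=X_2$ in Theorem 2. Every $p(u|s)$ has the form (2) with $L=1$. Put $\Phi=H(S|UV)-H(Y|UVX_2)$. The three bounds are
$$H(Y|UX_2)-H(S)+\Phi,\qquad H(X_2|U),\qquad H(Y)-H(S)+\Phi.$$
For each $u$, apply Carathéodory's theorem to $V$, preserving $p(s,x_1|u)$ and the contribution of $u$ to $\Phi$. Then apply it to $U$, preserving $p(s,x_1,x_2)$, $H(Y|UX_2)$, $H(X_2|U)$ and $\Phi$. This gives the stated sizes. The union is then compact, and it is convex because $U$ can include time sharing. ∎

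***Remark 2.1:*** The region of [11] can have an arbitrarily small fraction of the sum capacity. Let $S=(\Theta,\Xi)$ be uniform on $\{1,\dots,K\}\times\{0,1\}^\ell$. Let $X_2=(J,D)$ range over the same set, and let $X_1\in\{1,\dots,K\}$. The output is $Y=(X_1,J,Y')$, where $Y'=D$ if $J=\Theta$ and $Y'=D\oplus\Xi$ otherwise.

Corollary 1 applies. Take $U=J=\Theta$, with $V=X_1$ and $D$ uniform and independent of everything else. This shows that $(0,\ell)\in\mathcal C$.

In [11], the tuple $E=(U,V_1,V_2)$ determines $X_2$, which is independent of $S$. Hence $\Pr\{J=\Theta\}=1/K$, and
$$H(Y'|E)\ge H(\Xi|E\Theta)-\ell/K\ge\ell-I(E;S)-\ell/K.$$
The sum rate there is therefore at most $I(E;Y)-I(E;S)\le2\log K+\ell/K$. With $\ell=K^2$, the ratio tends to infinity.

Without states, Theorem 1 reduces to the Cover–Leung region. The next theorem makes better stateless codes, such as those of [5], [6], available. Let $S_0,S_2$ be constant and write $S=S_1$. Given $p(v,x_1|s)$ on finite alphabets with $p(v)>0$, define the stateless MAC
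$$W'(y|v,x_2)=\sum_{s,x_1}p(s,x_1|v)\,W(y|x_1,x_2,s).$$

***Theorem 3:*** Assume that $\mathcal C$ contains a pair with positive first coordinate, and let $R_1,R_2\ge0$. Suppose that $(R_1+I(V;S),R_2)$ is achievable on $W'$ with feedback, by codes in which the time-averaged law of the first input tends to $p(v)$. Then $(R_1,R_2)\in\mathcal C$.

***Proof:*** We run many copies of the stateless code in parallel. At each step, transmitter 1 announces an assignment of copies to slots whose states suit them. Write $I=I(V;S)$.

***Codebook Generation:*** Append a vanishing fraction of dummy symbols to a code for $W'$, so that the time-averaged law of its first input is exactly $p(v)$. Let its length be $\nu_0$. Concatenate many runs of it, and delay the start by a shared offset uniform on $\{0,\dots,\nu_0-1\}$. Fill the $\nu_0$ unused slots with dummy symbols that continue the periodic pattern of input laws.

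For any $\epsilon>0$, this gives an *inner code* of some large fixed length $\nu$, with error probability at most $\epsilon$ and rates within $\epsilon$ of the target. Every symbol of its first input has law $p(v)$. We run $n$ copies of it, with independent randomness, in $\nu$ stages of $n$ slots. Shared offsets make their messages independent and uniform.

For each stage, shared randomness supplies $2^{n(I+2\delta)}$ independent uniform permutations $\pi_j$ of the $n$ slots.

***Encoding:*** In a given stage, let $\mathbf v,\mathbf x$ be the vectors of current inputs of the copies, and let $\mathbf s$ be the vector of states. For each $j$, transmitter 1 independently draws the type of an i.i.d. $p(s)$ sequence. It alters $\mathbf s$ in as few places as possible to obtain a sequence $\mathbf s^{(j)}$ of that type, and sets $\mathbf c_j=\pi_j^{-1}\mathbf s^{(j)}$. Whatever $\mathbf s$ is, the candidates $\mathbf c_j$ are i.i.d. with law $p(s)^n$. Put
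$$\Lambda(\mathbf c)=\prod_{a=1}^n\frac{p(c_a|v_a)}{p(c_a)}.\tag{11}$$
Transmitter 1 accepts $\mathbf c_j$ with probability $2^{-n(I+\delta)}\Lambda(\mathbf c_j)$ if this number is at most 1, and rejects it otherwise. It announces the first accepted index $J$, or $J=1$ if there is none.

It then draws $\mathbf x'$ memorylessly from $p(x_1|v,s)$, given $(\mathbf v,\mathbf c_J)$. The transmitters send $\pi_J\mathbf x'$ and $\pi_J\mathbf x$. All terminals pass $\pi_J^{-1}\mathbf y$ to the copies as their outputs.

***Analysis of the error probability:*** Let $\beta(\mathbf v)$ be the probability of $\{\Lambda>2^{n(I+\delta)}\}$ under $\prod_ap(\cdot|v_a)$. Each candidate is accepted with probability $(1-\beta)2^{-n(I+\delta)}$. An accepted candidate has law $\prod_ap(\cdot|v_a)$, conditioned on an event of probability $1-\beta$. So if $\beta\to0$, the law of $\mathbf c_J$ given the past approaches $\prod_ap(\cdot|v_a)$ in total variation.

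We show by induction on the stages that the copies can be coupled to $n$ independent runs over $W'$ so that, with probability tending to one, all but $o(n)$ of them agree. If this holds before a stage, the type of $\mathbf v$ tends to $p(v)$. Chebyshev's inequality then gives $\beta\to0$, and the type of $\mathbf c_J$ tends to $p(s)$. So does the type of $\mathbf s$, and hence $\mathbf s^{(J)}$ differs from $\mathbf s$ in $o(n)$ places.

Had the states been $\mathbf s^{(J)}$, the copies would have seen independent uses of $W'$, up to vanishing total variation. The actual outputs can be coupled to those outputs outside the $o(n)$ altered places. This completes the induction.

With probability tending to one, at most $2\epsilon n$ copies are therefore decoded wrongly. Each transmitter corrects these errors with an outer code of relative distance $5\epsilon$ across the copies. By the Gilbert–Varshamov bound, this costs $O(\epsilon+1/\nu)$ in rate. There are $\nu$ announcements, of rates $(I+2\delta,0)$, so Lemma 1 applies. ∎

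We turn to the Gaussian channel. For $t^2\le P_1$ and $0\le\rho\le1$, put
$$b=P_1+N-t^2,\qquad g=b+(\sqrt Q+t)^2,\qquad \alpha=1-\frac Nb,\qquad\lambda=\frac{\alpha g}{N+\alpha g}.$$
Let $\mathcal G_{\rm out}$ be the set of nonnegative pairs that satisfy, for some $(t,\rho)$,
$$R_1\le\frac12\log\frac{b(1-\rho^2)}N,\tag{12}$$
$$R_1+R_2\le\frac12\log\left[\frac bN\left(1+\frac{P_2}g+2\rho\sqrt{\frac{P_2}g}\right)\right].\tag{13}$$
Define $\mathcal G_{\rm in}$ in the same way, with the further requirements that $t^2<P_1$ and
$$R_2\le\frac12\log\left(1+\frac{P_2(1-\rho^2/\lambda)}{g(1-\lambda)}\right).\tag{14}$$
Note that (12) forces $\rho^2\le\alpha$, and that $g\ge b$ gives $\alpha\le\lambda$.

***Theorem 4:*** For the channel of Definition 4, the following hold.

1. $\mathcal G_{\rm in}\subseteq\mathcal C\subseteq\mathcal G_{\rm out}$.

2. For every choice of parameters, there is an $\eta>0$ such that these three sets coincide on $\{R_1\ge\frac12\log(1+P_1/N)-\eta\}$.

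3. Put $\Gamma=P_1+N$. If
$$P_1Q>\Gamma^2\quad\text{and}\quad\frac1{\sqrt{P_2}}+\sqrt{\frac\Gamma{P_1Q-\Gamma^2}}\le\frac{\sqrt{N(1-\Gamma/Q)}}\Gamma,\tag{15}$$
then $\mathcal C=\mathcal G_{\rm out}$.

***Remark 4.1:*** If $P_2>\Gamma^2/N$, then (15) holds for all sufficiently large $Q$. It holds, for example, when $P_1=N=1$, $P_2=16$ and $Q=50$. There, $t=0$ and $\rho^2=1/2$ give a sum rate above $1.03$ bits. Without feedback, the sum capacity is the maximum of the right side of (13) at $\rho=0$ [16, Theorem 4], which is below $0.71$ bits.

***Achievability:*** Fix $t^2<P_1$. Let $X'\sim\mathcal N(0,P_1-t^2)$ be independent of $S$, and define
$$X_1=X'+\frac{tS}{\sqrt Q},\qquad V=\frac g{N+\alpha g}\left(X'+\alpha\Big(1+\frac t{\sqrt Q}\Big)S\right).$$
This is the generalized dirty-paper auxiliary of [15], scaled so that $V=E[X_1+S\,|\,V]$. Write $S=\kappa V+F$, with $F$ independent of $V$. Then $X_1+S=V+qF$ for a constant $q$. Direct computation gives
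$$EX_1^2=P_1,\quad EV^2=g\lambda,\quad E(qF+Z)^2=g(1-\lambda),\quad I(V;S)=\frac12\log\frac N{b(1-\lambda)}.$$

The associated stateless channel is $Y'=V+X_2+(qF+Z)$, with powers $P_V=g\lambda$ and $P_2$, and noise variance $N'=g(1-\lambda)$. Write $C(x)=\frac12\log(1+x)$. By Ozarow's theorem [4], for each $r\in[0,1]$, feedback codes with these expected average powers achieve all pairs with
$$R_1'\le C\Big(\tfrac{P_V(1-r^2)}{N'}\Big),\quad R_2\le C\Big(\tfrac{P_2(1-r^2)}{N'}\Big),\quad R_1'+R_2\le C\Big(\tfrac{P_V+P_2+2r\sqrt{P_VP_2}}{N'}\Big).$$
With $r=\rho/\sqrt\lambda$ and $R_1'=R_1+I(V;S)$, these bounds are exactly (12)–(14). It remains to carry out the construction of Theorem 3 with rotations in place of permutations.

The random delay, with zeros as dummy symbols, makes the second moments of the inputs at most $P_V$ and $P_2$ in every slot. Add to the first input a shared, independent, zero-mean Gaussian dither, which all terminals subtract from the output. In this way we make its second moment exactly $P_V$ in every slot.

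In each stage, let the $O_j$ be shared, independent, uniformly random orthogonal matrices. Transmitter 1 draws independent radii $\sigma_j$, each with the law of $\|\mathbf s\|$, and sets
$$\mathbf c_j=\sigma_jO_j^{\mathsf T}\mathbf s/\|\mathbf s\|.$$
Given $\mathbf s\neq0$, these candidates are i.i.d. $\mathcal N(0,Q)^n$. It selects and announces $J$ as before, using densities in (11), and puts $\mathbf f=\mathbf c_J-\kappa\mathbf v$. The transmitters send
$$\mathbf x_1=O_J(\mathbf v+q\mathbf f)-\mathbf s,\qquad\mathbf x_2=O_J\mathbf x.$$
The copies receive $O_J^{\mathsf T}\mathbf y=\mathbf v+\mathbf x+q\mathbf f+O_J^{\mathsf T}\mathbf z$. The last term is fresh white noise of variance $N$.

Consider $n$ independent runs over the stateless channel, in which $\mathbf f$ is an independent i.i.d. vector with the law of $F$, and $\mathbf c=\kappa\mathbf v+\mathbf f$. The second moments of each coordinate match those of $(V,F,S)$. The law of large numbers therefore gives, in probability,
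$$\tfrac1n\log\Lambda(\mathbf c)\to I(V;S),\qquad\tfrac1n\|\mathbf c\|^2\to Q,\qquad\tfrac1n\|\mathbf v+q\mathbf f-\mathbf c\|^2\to P_1.$$
The first limit gives $\beta\to0$. By induction on the stages, the joint law of the actual copies and the vectors $\mathbf c_J$ approaches that of the independent runs in total variation.

Since $O_J\mathbf c_J$ is a positive multiple of $\mathbf s$, we have, in probability,
$$\|\mathbf x_1\|\le\|\mathbf v+q\mathbf f-\mathbf c_J\|+\big|\|\mathbf c_J\|-\|\mathbf s\|\big|=\sqrt{nP_1}+o(\sqrt n).$$
Likewise $\|\mathbf x_2\|^2\le nP_2+o(n)$. Append a fraction $\delta$ of idle slots, and let a transmitter fall silent rather than exceed its energy budget. This happens with vanishing probability.

The outer code and Lemma 1 now finish the argument as in Theorem 3. The pair required by Lemma 1 is Costa's $(C(P_1/N),0)$ [8].

***Converse:*** Take a deterministic code, and let $G_i=Y_i-X_{2,i}$ and $M=(M_1,M_2)$. Write $\langle D,D'\rangle=\frac1n\sum_iE[D_iD'_i]$. Put $p_k=\langle X_k,X_k\rangle$ and $t=\langle X_1,S\rangle/\sqrt Q$, so that $t^2\le p_1$. For the moment, define $b$ and $g$ with $p_1$ in place of $P_1$. Then
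$$\langle G,G\rangle=g,\qquad\langle G,S\rangle=\sqrt Q(\sqrt Q+t).$$
Put $\rho=|\langle G,X_2\rangle|/\sqrt{gp_2}$, with $\rho=0$ if $p_2=0$.

The sequence $G^n$ is a function of $(M,Y^n)$. The best estimate of $S_i$ by a fixed multiple of $G_i$ has average squared error $Qb/g$. The Gaussian maximum-entropy bound therefore gives
$$I(S^n;Y^n|M)\ge I(S^n;G^n)\ge\frac n2\log\frac gb.$$
Since $h(Y^n|MS^n)=h(Z^n)$, it follows that
$$h(Y^n|M)\ge\frac n2\log\frac{2\pi eNg}b.$$
Because $X_{2,i}$ is a function of $(M_2,Y^{i-1})$, the same maximum-entropy bound gives
$$h(Y^n|M_2)\le\frac n2\log\big(2\pi eg(1-\rho^2)\big),\qquad h(Y^n)\le\frac n2\log\big(2\pi e(g+P_2+2\rho\sqrt{gP_2})\big).$$
Subtracting, we find that the pair $\big(I(M_1;Y^n)/n,\ I(M_2;Y^n)/n\big)$ satisfies (12) and (13).

For fixed $\rho$, both right sides are nondecreasing functions of $b$ and $b/g$. Neither of these decreases when $p_1$ is raised to $P_1$. Fano's inequality and the compactness of $\mathcal G_{\rm out}$ complete the proof of part 1.

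***Tightness:*** For part 2, take a pair in $\mathcal G_{\rm out}$ with $R_1\ge C(P_1/N)-\eta$. As $\eta\to0$, (12) forces $(t,\rho)\to(0,0)$. Let $g_0,\lambda_0$ be the values of $g,\lambda$ at $t=0$. Then (13) gives $R_2\le C(P_2/g_0)+o(1)$. The right side of (14) tends to the strictly larger value $C\big(P_2/(g_0(1-\lambda_0))\big)$. So (14) holds once $\eta$ is small.

For part 3, put $t_0=-\Gamma/\sqrt Q$. By (15), $t_0^2<P_1$. The identity
$$\Gamma g-Qb=(\Gamma+t\sqrt Q)^2$$
shows that $b/g\le\Gamma/Q$, with equality at $t_0$. Replacing $t<t_0$ by $t_0$, or $t>0$ by $0$, therefore increases both $b$ and $b/g$. So in $\mathcal G_{\rm out}$ we may take $t\in[t_0,0]$. On this interval,
$$b\le\Gamma,\qquad\frac bg\le\frac\Gamma Q,\qquad\alpha g=(P_1-t^2)\frac gb\ge\frac{P_1Q-\Gamma^2}\Gamma.\tag{16}$$

Given a pair in $\mathcal G_{\rm out}$, increase $\rho$ until (12) is an equality. This preserves (13). Subtracting (12) from (13) and using $\rho^2\le\alpha$, we get
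$$2^{2R_2}-1\le\frac{(\rho+\sqrt{P_2/g})^2}{1-\rho^2}\le\frac{P_2\alpha b}N\left(\frac1{\sqrt{P_2}}+\frac1{\sqrt{\alpha g}}\right)^2\le\frac{P_2\alpha}b\left(1-\frac bg\right),$$
where the last step uses (15) and (16). On the other hand,
$$1-\frac{\rho^2}\lambda\ge1-\frac\alpha\lambda=\frac Nb\left(1-\frac bg\right),\qquad\frac1{g(1-\lambda)}\ge\frac\alpha N.$$
Together these give (14). Hence $\mathcal G_{\rm out}=\mathcal G_{\rm in}$. ∎

## Conclusion

With feedback, a transmitter can make a public statement about future states at a rate cost equal to its length. This gave an achievable region containing that of [11, Theorem 1], and the capacity region of recoverable channels. It also gave the capacity region of the Gaussian MAC with feedback and one informed transmitter under condition (15). The general discrete capacity region, and the rest of the Gaussian boundary when (15) fails, are not determined here.

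## References

[1] N. T. Gaarder and J. K. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inform. Theory*, vol. 21, 1975.

[2] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inform. Theory*, vol. 27, 1981.

[3] F. M. J. Willems, "The feedback capacity region of a class of discrete memoryless multiple access channels," *IEEE Trans. Inform. Theory*, vol. 28, 1982.

[4] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inform. Theory*, vol. 30, 1984.

[5] S. I. Bross and A. Lapidoth, "An improved achievable region for the discrete memoryless two-user multiple-access channel with noiseless feedback," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[6] R. Venkataramanan and S. S. Pradhan, "A new achievable rate region for the multiple-access channel with noiseless feedback," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

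[7] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inform. Theory*, vol. 9, 1980.

[8] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inform. Theory*, vol. 29, 1983.

[9] W. Wu, S. Vishwanath, and A. Arapostathis, "On the capacity of multiple access channels with state information and feedback," arXiv:cs/0606014.

[10] A. Rosenzweig, "The capacity of Gaussian multi-user channels with state and feedback," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

[11] S. Hajizadeh and G. A. Hodtani, "State-dependent multiple access channels with feedback," arXiv:1212.3550.

[12] M. J. Emadi, M. N. Khormuji, M. Skoglund, and M. R. Aref, "Multi-layer Gelfand–Pinsker strategies for the generalized multiple-access channel," arXiv:1409.2100.

[13] S. I. Bross and A. Lapidoth, "The state-dependent multiple-access channel with states available at a cribbing encoder," arXiv:1007.3896.

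[14] I. B. Gattegno, H. H. Permuter, S. Shamai, and A. Özgür, "Cooperative binning for semi-deterministic channels with non-causal state information," arXiv:1703.08099.

[15] S. P. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," *EURASIP J. Wireless Commun. Netw.*, 2008.

[16] W. Yang, Y. Liang, S. Shamai, and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," arXiv:1705.01640.

[17] O. Gossner, P. Hernández, and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, 2006.

[18] B. Larrousse, S. Lasaulce, and M. Wigger, "Coordination in state-dependent distributed networks: The two-agent case," arXiv:1501.06493.

[19] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inform. Theory*, vol. 31, 1985.

[20] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

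[21] R. Ahlswede, "A constructive proof of the coding theorem for discrete memoryless channels with feedback," in *Trans. Sixth Prague Conf. Inform. Theory*, 1971.

[22] R. Ahlswede, "Arbitrarily varying channels with states sequence known to the sender," *IEEE Trans. Inform. Theory*, vol. 32, 1986.

[23] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inform. Theory*, vol. 56, 2010.
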